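# Stochastic Weight Minimization of Unilaterally Constrained Trusses: The Worst-Case Error of Penalization and Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the stress constrained weight minimization of elastic trusses with cables and frictionless contacts. The truss has $m$ members of one material, no initial gaps or slacks, and no upper bounds on member volumes. Its load depends linearly on a random direction, uniformly distributed on the $d$-dimensional sphere. We ask by what factor the optimal weight can be underestimated when the stress constraints are penalized, or are imposed for finitely many load cases only. If the load cases are spread over all directions, then the worst factor is bounded for $d=1$, of order $\sqrt{\log m}$ for $d=2$, and of order $m^{1/2-1/d}$ for $d\ge3$. These orders are attained by plane trusses, however many load cases are used and however large the penalty parameter is. Hence neither approximation converges uniformly over trusses with a fixed, sufficiently large number of members.

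**Key words** Stochastic programming – stress constraints – unilateral contact – discretization – penalty function – worst-case error

## 1 Introduction and notation

In this paper we determine how much heavier a truss may have to be when it must be safe for *every* direction of a random load, and not only for the directions that a computation has examined.

For ordinary trusses the answer is simple. Their forces depend linearly on the load, so a design that is safe for some load cases is safe on their convex hull (see, e.g., Shahabsafa et al. 2019). The same holds in plastic design (Mohr et al. 2011, Theorem 1). If the convex hull of the chosen unit directions contains the ball of radius $1-\delta$ about the origin, then at most a factor $(1-\delta)^{-1}$ of weight is missed, whatever the structure. With cables or contacts the set of safe loads is no longer convex, and this argument is lost.

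For such *unilaterally constrained* structures, Evgrafov and Patriksson (2003a) proposed a scheme which, unlike the ε-relaxation of Cheng and Guo (1997), moves the stress constraints into the objective and then discretizes the probability measure. They proved its convergence, under suitable hypotheses, for each fixed ground structure. Evgrafov et al. (2003) and Evgrafov and Patriksson (2003b) showed that optimal solutions of the unrelaxed problem may depend discontinuously on the measure, and the latter paper constructs a stable relaxation. We know of no earlier estimate of the missed weight that holds for all ground structures of a given size.

We prove such an estimate, and its sharpness, for the model of Subsections 1.1–1.3. It is governed by the function

$$
\psi_d(m)=\begin{cases}1,& d=1,\\ \sqrt{\log m},& d=2,\\ m^{1/2-1/d},& d\ge3,\end{cases}
$$

where $m\ge2$ is the number of members and the load is a combination of $d+1$ fixed patterns. The lower estimate comes from a stronger fact: ignoring an *arbitrarily small* open set of directions can reduce the optimal weight by a factor of order $\psi_d(m)$.

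The paper is organized as follows. After stating the problems, we prove the upper estimate in Section 2 (Theorem 2.5). In Section 3 we construct trusses that attain it (Theorems 3.6 and 3.7). The borderline case $d=2$ requires an estimate for singular integrals, and its proof is completed in the appendix. The letters $c,C$ denote positive constants that depend on $d$ only and may change from line to line.

### 1.1 Mechanical equilibrium

We use the model of Evgrafov and Patriksson (2003a) with deterministic geometry, zero gaps and slacks, and one material. Units are chosen so that Young's modulus, the density and the stress limit equal one. Bars and cables are numbered together by $i=1,\dots,m$, and

- $x_i\ge0$ is the volume of member $i$, and $w(x)=\sum_i x_i$ is the weight;
- $s_i$ is the tensile force in member $i$ times its length, and $\sigma_i=s_i/x_i$ is its stress;
- $\mathsf F\omega$, with $\omega\in\mathbb R^{d+1}$, is the vector of external forces.

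Let $\mathsf B$ and $\mathsf C$ be the kinematic matrices of the members and of the obstacles. The statically admissible forces form the set

$$
\Sigma(\omega)=\{s\mid \mathsf B^Ts+\mathsf C^T\lambda=\mathsf F\omega\text{ for some }\lambda\ge0,\ \ s_i\ge0\text{ for all cables}\},
$$

which we assume nonempty for every $\omega$. We use only that the graph of $\Sigma$ is a polyhedral convex cone.

Put $\|s\|_x^2=\sum_i s_i^2/x_i$, where $0/0=0$ and $a/0=\infty$ for $a>0$. The complementary energy at equilibrium is

$$
\mathscr E_x(\omega)=\min\{\tfrac12\|s\|_x^2\mid s\in\Sigma(\omega)\}.
$$

This function is convex, and it is finite on a closed convex cone. On that cone the minimizer $s(x,\omega)$ is unique, and it is continuous and positively homogeneous in $\omega$ (cf. Bank et al. 1983, Chapter 5). For $x>0$ it is characterized among the points of $\Sigma(\omega)$ by

$$
\langle s,s'-s\rangle_x\ge0\quad\text{for all }s'\in\Sigma(\omega),\tag{1.1}
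$$

where $\langle\cdot,\cdot\rangle_x$ is the inner product of $\|\cdot\|_x$.

### 1.2 Stochastic stress constrained weight minimization problem

Let $\Omega$ be the unit sphere of $\mathbb R^{d+1}$ and $\mathrm P$ the uniform distribution on it. A design $x$ is *safe at* $\omega$ if $\mathscr E_x(\omega)<\infty$ and $|s_i(x,\omega)|\le x_i$ for all $i$. The optimal weight is

$$
W=\inf\{w(x)\mid x\ge0,\ x\text{ is safe at P-almost every }\omega\}.
$$

Members may be removed, so this is a topology optimization problem. We call its feasible designs *safe*. By continuity and homogeneity, a safe design satisfies

$$
|s_i(x,\omega)|\le|\omega|\,x_i\quad\text{for all }i\text{ and all }\omega\in\mathbb R^{d+1}.\tag{1.2}
$$

### 1.3 Penalized and discretized problems

The penalty function of Evgrafov and Patriksson (2003a) is

$$
G(x,s)=\sum_{i=1}^m\frac{[\,|s_i|-x_i\,]_+^2}{x_i}.
$$

For a probability measure $\mathrm Q$ on $\Omega$, a penalty parameter $\mu\in[1,\infty]$ and a lower bound $\varepsilon\ge0$, let

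$$
V(\mathrm Q,\mu,\varepsilon)=\inf_{x\ge\varepsilon\mathbf 1}\Big\{w(x)+\mu\int_\Omega G(x,s(x,\omega))\,\mathrm Q(d\omega)\Big\}.
$$

The integrand is taken to be $\infty$ where $\mathscr E_x=\infty$, and $\infty\cdot0=0$. For $\mu<\infty$ this is their penalized problem if $\mathrm Q=\mathrm P$, and its discretization if $\mathrm Q$ has finite support, in both cases without upper bounds on $x$. For $\mu=\infty$ and finitely supported $\mathrm Q$ it is the classical multiple load problem (Sved and Ginos 1968).

The spread of the load cases is measured by

$$
\theta(\mathrm Q)=\min_{|v|=1}\int_\Omega[v\cdot\omega]_+^2\,\mathrm Q(d\omega).
$$

We have $\theta(\mathrm P)=1/(2d+2)$, and $\theta(\mathrm P_k)\to\theta(\mathrm P)$ whenever $\mathrm P_k\to\mathrm P$ weakly.

## 2 Upper estimate

Define the worst-case compliance and the force envelope by

$$
\Gamma(x)=\sup_{\omega\in\Omega}2\mathscr E_x(\omega),\qquad S_i(x)=\max_{\omega\in\Omega}|s_i(x,\omega)|.
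$$

The function $\Gamma$ is nonincreasing, and $\Gamma(tx)=\Gamma(x)/t$. Each member may have its own worst load, so the obvious bound for $\sum_iS_i^2/x_i$ is $m\Gamma$. Our first goal is to improve the factor $m$.

The forces may vary arbitrarily fast with the load. The next lemma removes this difficulty by means of the parametrization of monotone operators due to Minty (1962).

**Lemma 2.1** *Let $x>0$ and $\Gamma=\Gamma(x)>0$. For $z\in\mathbb R^{d+1}$ let $\omega(z)$ minimize $\mathscr E_x(\omega)+\frac\Gamma2|\omega-z|^2$, and put*

$$
\Phi_i(z)=s_i(x,\omega(z))/\sqrt{\Gamma x_i}.
$$

*Then $\Phi:\mathbb R^{d+1}\to\mathbb R^m$ is positively homogeneous and $\frac12$-Lipschitz in the Euclidean norms. Every $\omega\in\Omega$ equals $\omega(z)$ for some $z$ with $|z|\le3$.*

*Proof* Let $v\in\partial\mathscr E_x(\omega)$ and $\tilde v\in\partial\mathscr E_x(\tilde\omega)$, and let $s,\tilde s$ be the equilibrium forces at $\omega,\tilde\omega$. Since the graph of $\Sigma$ is convex, for $0<t<1$ we have

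$$
\tfrac12\|s\|_x^2+t\,v\cdot(\tilde\omega-\omega)\le\mathscr E_x(\omega+t(\tilde\omega-\omega))\le\tfrac12\|s+t(\tilde s-s)\|_x^2 .
$$

Letting $t\to0$ gives $v\cdot(\tilde\omega-\omega)\le\langle s,\tilde s-s\rangle_x$. Adding the symmetric inequality, we obtain

$$
\|s-\tilde s\|_x^2\le(v-\tilde v)\cdot(\omega-\tilde\omega).
$$

Now $\omega=\omega(z)$ if and only if $\Gamma(z-\omega)\in\partial\mathscr E_x(\omega)$. Hence, with $\omega=\omega(z)$ and $\tilde\omega=\omega(\tilde z)$,

$$
|\Phi(z)-\Phi(\tilde z)|^2\le(z-\tilde z)\cdot(\omega-\tilde\omega)-|\omega-\tilde\omega|^2\le\tfrac14|z-\tilde z|^2 .
$$

Homogeneity holds because $\mathscr E_x$ is homogeneous of degree two. Finally, let $\omega\in\Omega$ and $v\in\partial\mathscr E_x(\omega)$. If $v\ne0$, then $|v|\le\mathscr E_x(\omega+v/|v|)\le2\Gamma$. Thus $z=\omega+v/\Gamma$ has $|z|\le3$. ∎

The following lemma is a vector form of a standard potential estimate. Its logarithm is that of the limiting Sobolev embedding (cf. Brezis and Gallouët 1980).

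**Lemma 2.2** *Let $D=[-1,1]^d$ and $m\ge2$. If $\phi:D\to\mathbb R^m$ is $1$-Lipschitz and $|\phi(0)|\le1$, then $\sum_i\max_D\phi_i^2\le C\psi_d(m)^2$.*

*Proof* By approximation we may assume that $\phi$ is smooth. Then $\sum_i|\nabla\phi_i|^2\le d$. For $d=1$ the claim follows from $|\phi_i(z)-\phi_i(0)|^2\le\int_D|\phi_i'|^2$.

Let $d\ge2$, $0<\rho<1$ and $z\in D$. Put $a_i(t)=2^{-d}\int_D\phi_i(z+t(y-z))\,dy$. The numbers $a_i(1)$ do not depend on $z$, and $\sum_ia_i(1)^2\le C$. Furthermore, $|\phi_i(z)-a_i(\rho)|\le C\rho$ and

$$
|a_i'(t)|\le Ct^{-d}\int_{D\cap\{|y-z|\le2\sqrt d\,t\}}|\nabla\phi_i(y)|\,dy .
$$

Integration over $\rho\le t\le1$ gives

$$
|a_i(1)-a_i(\rho)|\le C\int_D|\nabla\phi_i(y)|\max\{\rho,|y-z|\}^{1-d}\,dy .
$$

By the Cauchy–Schwarz inequality the square of the right-hand side is at most $CE(\rho)\int_D|\nabla\phi_i|^2$. Here $E(\rho)=1+\log(1/\rho)$ for $d=2$, and $E(\rho)=\rho^{2-d}$ for $d\ge3$. All these bounds are uniform in $z$, so

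$$
\sum_i\max_D\phi_i^2\le C\big(1+m\rho^2+E(\rho)\big).
$$

Take $\rho=m^{-1/d}$. ∎

**Proposition 2.3** *There is $\gamma=C\psi_d(m)^2$ such that $\sum_iS_i(x)^2/x_i\le\gamma\,\Gamma(x)$ for all $x>0$.*

*Proof* We may assume that $\Gamma(x)>0$. Lemma 2.1 gives $S_i(x)^2/x_i\le9\,\Gamma(x)\max_{|z|_\infty=1}\Phi_i(z)^2$. Apply Lemma 2.2 to $\Phi$ on each of the $2d+2$ facets of the cube $\{|z|_\infty\le1\}$. ∎

We now turn a stiff design into a safe one, using a fixed point in the spirit of fully stressed design.

**Proposition 2.4** *If $y\ge0$ and $\Gamma(y)<\infty$, then $W\le C\psi_d(m)\sqrt{w(y)\Gamma(y)}$.*

*Proof* Since $\Gamma$ is nonincreasing, it suffices to treat $y>0$. If $\Gamma(y)=0$, then $W=0$. Otherwise we rescale $y$, which leaves $w(y)\Gamma(y)$ unchanged, so that $w(y)=\gamma\Gamma(y)=:a$. On the compact convex set $X=\{x\ge y\mid w(x)\le3a\}$, Proposition 2.3 gives

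$$
\sum_iS_i(x)\le\sqrt{w(x)\,\gamma\,\Gamma(x)}\le\sqrt3\,a .
$$

Therefore $x\mapsto y+S(x)$ maps $X$ into itself.

This map is continuous. Indeed, let $t^{-1}x\le x'\le tx$ and $\omega\in\Omega$, and let $s,s'$ be the equilibrium forces of $x,x'$. Then $\|s'\|_x^2\le t\|s'\|_{x'}^2\le t\|s\|_{x'}^2\le t^2\|s\|_x^2$. By (1.1),

$$
\|s'-s\|_x^2\le\|s'\|_x^2-\|s\|_x^2\le(t^2-1)\Gamma(x).
$$

Brouwer's theorem now yields $x\in X$ with $x=y+S(x)$. This design is safe, and $w(x)\le3a=3\sqrt{\gamma\,w(y)\Gamma(y)}$. ∎

**Theorem 2.5** *Let $\theta(\mathrm Q)>0$, $\mu\in[1,\infty]$, $\varepsilon\ge0$ and $m\ge2$. Every structure of Subsection 1.1 with at most $m$ members satisfies*

$$
W\le C\,\theta(\mathrm Q)^{-1/2}\,\psi_d(m)\,V(\mathrm Q,\mu,\varepsilon).
$$

*Proof* We first show that every $y\ge0$ satisfies

$$
\theta(\mathrm Q)\,\Gamma(y)\le\int_\Omega2\mathscr E_y\,d\mathrm Q .\tag{2.1}
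$$

Suppose that the integral is finite. The convex cone $\{\mathscr E_y<\infty\}$ then has full measure. As $\theta(\mathrm Q)>0$, it lies in no half-space, so it is the whole space. The function $\sqrt{2\mathscr E_y}$ is thus finite and sublinear. It is the support function of a compact convex set, and a point of this set farthest from the origin has the form $\sqrt{\Gamma(y)}\,v$ with $|v|=1$. Hence $2\mathscr E_y(\omega)\ge\Gamma(y)[v\cdot\omega]_+^2$, which proves (2.1).

Let $y$ have a finite objective value $V'$ in the problem defining $V$. From $|s_i|\le y_i+[\,|s_i|-y_i]_+$ we get $\|s\|_y^2\le2w(y)+2G(y,s)$, as in Evgrafov and Patriksson (2003a, Lemma 2.2). Thus $w(y)\le V'$ and, by (2.1), $\theta(\mathrm Q)\Gamma(y)\le2V'$. Proposition 2.4 completes the proof. ∎

## 3 Sharpness

A lower bound on $W$ must hold for all designs, including those that change the topology. We prove it for a system of linear inequalities, after showing that every such system is the equilibrium condition of a plane truss.

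### 3.1 Trusses with prescribed equilibrium conditions

Let $\mathsf A$ be a matrix without zero columns, and let $\ell(\omega)$ be linear in $\omega$. All definitions of Section 1 apply to the *system* $\Sigma(\omega)=\{s\mid\mathsf As\ge\ell(\omega)\}$, whose "members" are the columns of $\mathsf A$. The next lemma uses the funicular polygon of graphic statics.

**Lemma 3.1** *If $\mathsf A$ has $n$ nonzero entries, then there is a plane truss with contacts, with at most $3n$ bars and no cables, that has the same value $W$ as the system. To each positive design of the system corresponds a positive design of the truss with the same weight. The admissible force states of the two designs correspond one-to-one, with equal energies and equal largest absolute stresses.*

*Proof* For each row $k$ place a node at $(k,0)$, free to move vertically only. Load it downwards by $\ell_k(\omega)$, and put an obstacle in contact with it from above.

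For each column $i$ draw a polygonal graph above the axis, with pinned ends. It has one inner vertex above each node $k$ with $\mathsf A_{ki}\ne0$, and its slope increases by $\mathsf A_{ki}$ there. Its sides are bars, and each inner vertex is joined to its node by a vertical bar. As usual in ground structures, bars may cross or overlap without being joined. There are at most $3n$ bars.

Equilibrium of the inner vertices means that all sides of polygon $i$ have the same horizontal tension $s_i$, and that the vertical bar at node $k$ has tension $\mathsf A_{ki}s_i$. Equilibrium of the nodes then reads $\mathsf As\ge\ell(\omega)$. Force times length in a bar $b$ belonging to column $i$ equals $\alpha_bs_i$, with a constant $\alpha_b\ne0$. Shrink the whole picture until $\sum_b|\alpha_b|<1$ for each column. Then raise each polygon, lengthening its vertical bars, until its sum equals $1$.

Given a design $x$ of the system, put $\tilde x_b=|\alpha_b|x_i$. This preserves weight, energies and absolute stresses, and hence safety.

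Conversely, let $\tilde x$ be a safe design of the truss. Define $x_i\ge0$ by $1/x_i=\sum_b\alpha_b^2/\tilde x_b$, summing over the bars of column $i$. The energies agree, hence so do the equilibria. The Cauchy–Schwarz inequality gives $x_i\le\sum_b\tilde x_b$. If $x_i=0$, then $s_i=0$. Otherwise, for loads in $\Omega$,

$$
|s_i|/x_i=\sum_b|\alpha_b|\cdot|\alpha_bs_i|/\tilde x_b\le1 .
$$

So $x$ is safe and $w(x)\le w(\tilde x)$. ∎

**Example 3.2 (A nonconvex set of safe loads)** Consider the system

$$
s_0\ge\omega_0,\qquad s_0\ge\omega_1,\qquad s_0+\beta s_1\ge\tfrac34(\omega_0+\omega_1),
$$

with $\beta>2$, and the design $x=(1,1/(2\beta^2))$. At the loads $(1,0)$ and $(0,1)$ the equilibrium is $s=(1,0)$, so the design is safe there. At their mean it is $s=(1/2,1/(4\beta))$, and the stress in member $1$ equals $\beta/2$.

In this example member $1$ could simply be removed. In the construction below, small loads make all thin members indispensable.

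### 3.2 The construction

Write $\omega=(\omega_0,\omega')\in\mathbb R\times\mathbb R^d$. For $z\in\mathbb R^d$ let

$$
\ell_z(\omega)=(1-|z|^2)\,\omega_0+2z\cdot\omega' .
$$

This linear form has norm $1+|z|^2$, and

$$
\ell_z(1,p)=1+|p|^2-|z-p|^2 .\tag{3.1}
$$

Let $\beta\ge1$ and $r,\delta\in(0,1/8]$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors, and put

$$
z_*=-\tfrac12\mathbf e_1,\qquad Z_0=\{\pm\mathbf e_k,\ z_*\pm\delta\mathbf e_k\mid k=1,\dots,d\},
$$

$$
J=\{z\in\tfrac12\mathbf e_1+r\mathbb Z^d\mid|z-\tfrac12\mathbf e_1|_1\le\tfrac18\},\qquad N=|J| .
$$

Then $cr^{-d}\le N\le Cr^{-d}$. For $d\ne2$ let $I=Y=\emptyset$. For $d=2$ let $h=e^{-\beta^2}$ and

$$
I=\{z\in h\mathbb Z^2\mid|z|\le\tfrac18\},\qquad Y=\{y\in h\mathbb Z^2+(\tfrac h2,\tfrac h2)\mid|y|\le\tfrac18\}.
$$

Put $Z=Z_0\cup\{z_*\}\cup J\cup I$. Points of $Z\setminus I$ have norm at least $3/8$. Hence the kernel $L(z,y)=-\log(4|z-y|)$ satisfies

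$$
0\le L\le\beta^2\ \text{ on }I\times Y,\qquad L\le0\ \text{ on }(Z\setminus I)\times Y.\tag{3.2}
$$

Set $\kappa=\beta\sqrt{1+4d}$ and $K=2(N+1)\beta$. We always assume that

$$
\kappa^2\le N.\tag{3.3}
$$

The members are indexed by $0$, $*$, $j\in J$ and $y\in Y$. We call all members except $0$ *thin*. For $\eta>0$ put $\eta'=\eta(1+\kappa|Y|/N)$, and abbreviate

$$
t_j=s_j-s_*,\qquad t_y=s_y-\eta\omega_0,\qquad T=\sum_{i\in J\cup Y}t_i .
$$

The system is

$$
s_0+b_z(s)\ge\ell_z(\omega),\qquad z\in Z,\tag{3.4a}
$$

$$
t_i\ge0,\qquad i\in J\cup Y,\tag{3.4b}
$$

$$
s_*\ge\eta'\omega_0+\kappa T/N,\tag{3.4c}
$$

where

$$
b_z(s)=\begin{cases}0,&z\in Z_0,\\ Ks_*,&z=z_*,\\ \beta t_z,&z\in J,\\ \beta^{-1}\sum_{y\in Y}L(z,y)s_y,&z\in I.\end{cases}
$$

Its matrix has at most $CN$ nonzero entries for $d\ne2$, and at most $C(N+h^{-4})$ for $d=2$.

Define the *light design* $x^\circ$ by $x_0^\circ=2$, $x_*^\circ=x_j^\circ=\eta'$ and $x_y^\circ=\eta$. Let $w^\circ=w(x^\circ)-2$. The parameter $\eta$ is chosen last, and so small that

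$$
2K\eta'/\delta^2\le\kappa/N\qquad\text{and, if }d=2,\qquad\beta^2w^\circ\le h^2/2.\tag{3.5}
$$

The idea is as follows. In the light design the thin members sag under their own small loads, and this keeps them disengaged from member $0$. The only exception is the narrow window

$$
\Omega_\delta=\{\omega\in\Omega\mid|\omega'-\omega_0z_*|_\infty\le\delta\omega_0/2\}.
$$

To survive the window the thin members must be thickened slightly. They then sag too little to stay disengaged, and other loads overstress them as in Example 3.2.

**Lemma 3.3** *For every $\omega\in\Omega$ there is $s^\circ\in\Sigma(\omega)$ with $|s_i^\circ|\le x_i^\circ$ for all $i$. The design $x^\circ$ is safe at every $\omega\in\Omega\setminus\Omega_\delta$.*

*Proof* Put $s_i^\circ=[\omega_0]_+x_i^\circ$ for the thin members, and $s_0^\circ=\max_{z\in Z}(\ell_z(\omega)-b_z(s^\circ))$. Then (3.4) holds. The points $\pm\mathbf e_k$ give $s_0^\circ\ge0$. Since $b_z(s^\circ)\ge0$ and $|z|\le1$, we also have $s_0^\circ\le2$. This proves the first claim.

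Let $z$ attain the maximum, and suppose that $z\notin Z_0$. Then $|z|_1\le3/4$, and $\ell_z(\omega)\ge\ell_{\tilde z}(\omega)$ for all $\tilde z\in Z_0$. Taking $\tilde z=\pm\mathbf e_k$ gives $(1-|z|^2)\omega_0\ge|\omega'|_\infty/2$, whence

$$
\omega_0\ge(1+4d)^{-1/2}=\beta/\kappa.\tag{3.6}
$$

If $z=z_*$, then taking $\tilde z=z_*\pm\delta\mathbf e_k$ gives $\omega\in\Omega_\delta$.

Now let $\omega\notin\Omega_\delta$, so that $z\ne z_*$. For $s\in\Sigma(\omega)$,

$$
\langle s^\circ,s-s^\circ\rangle_{x^\circ}=\tfrac12s_0^\circ(s_0-s_0^\circ)+[\omega_0]_+\sum_{i\ne0}(s_i-s_i^\circ).
$$

By (3.4b) and (3.4c), the second term is at least $[\omega_0]_+\kappa T\ge0$. If $z\in Z_0$, the first term is nonnegative. If $z\in J\cup I$, then $s_0-s_0^\circ\ge b_z(s^\circ)-b_z(s)\ge-\beta T$ by (3.2), while the second term is at least $\beta T$ by (3.6). In both cases (1.1) holds, so $s^\circ=s(x^\circ,\omega)$. ∎

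**Lemma 3.4** *Every safe design $x$ of (3.4) satisfies $x\ge x^\circ$. If also $w(x)<\beta/9$, then $x_j\ge r^2/(2\beta)$ for all $j\in J$, and $x_*\ge r^2/(2N)$.*

*Proof* The load $(0,\mathbf e_1)$ forces $s_0\ge2$, and the load $(1,0)$ forces $s_i\ge x_i^\circ$ for the thin members. Hence $x\ge x^\circ>0$.

Let $w(x)<\beta/9$. We use two loads of the form $(1,p)$ with $|p|\le1$. For such loads $|\sigma_i|\le2$ by (1.2). Moreover, (3.4b) and (3.4c) imply that all thin forces are positive and that $b_z(s)\ge0$ for all $z$.

*Step 1.* Take $p=z_*$, and suppose that the equilibrium has $Ks_*<\delta^2$. By (3.1), $s_0>1+|p|^2-\delta^2\ge1$, and (3.4a) is strict for every $z\ne z_*$. For small $\tau>0$ we may therefore increase $s_*$ and all $s_j$, $j\in J$, by $\tau$, and decrease $s_0$ by $K\tau$. By (1.1),

$$
K\sigma_0\le\sigma_*+\sum_{j\in J}\sigma_j\le2(N+1).
$$

Thus $1/w(x)\le\sigma_0\le1/\beta$, a contradiction. Hence $2x_j\ge s_j\ge s_*\ge\delta^2/K$, and (3.5) gives

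$$
\eta'/x_j\le\kappa/N,\qquad j\in J.\tag{3.7}
$$

*Step 2.* Let $j\in J$ have the smallest volume among the members in $J$. Take $p=j$, and suppose that the equilibrium has $\beta t_j<r^2$. Then $s_0>1+|j|^2-r^2\ge1$, and $s_0>\ell_z(1,j)$ for every $z\in Z\setminus\{j\}$.

Keep $s_0$ and $t_j$, replace all other $t_i$ by zero, and make (3.4c) an equality. This preserves admissibility and increases none of the forces, which stay positive. By uniqueness, the equilibrium already has this form. For $i\in J\setminus\{j\}$, the choice of $j$ and (3.7) now give

$$
\sigma_i=\frac{\eta'+\kappa t_j/N}{x_i}\le\frac{\eta'}{x_j}+\frac\kappa N\sigma_j\le\frac{3\kappa}N .
$$

For small $\tau>0$ we may increase $t_j$ by $\tau$ and $s_*$ by $\kappa\tau/N$, keep the other $t_i$, and decrease $s_0$ by $\beta\tau$. By (1.1) and (3.3),

$$
\frac\beta{w(x)}\le\beta\sigma_0\le\sigma_j+\frac\kappa N\Big(\sigma_*+\sum_{i\in J}\sigma_i\Big)\le2+\frac\kappa N(4+3\kappa)\le9,
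$$

a contradiction. Therefore $2x_j\ge t_j\ge r^2/\beta$ and $2x_*\ge\kappa t_j/N\ge r^2/N$. The choice of $j$ completes the proof. ∎

For $d=2$ the product $Nr^2$ is bounded, so Lemma 3.4 alone gives no growth. There the members in $Y$ provide it.

**Proposition 3.5** *There are absolute constants $c_0,\beta_0>0$ with the following property. If $d=2$, $\beta\ge\beta_0$ and $r=1/(100\beta)$, then the system (3.4) has $W\ge c_0\beta$, for every $\delta\in(0,1/8]$ and every $\eta$ satisfying (3.5).*

Here (3.3) holds because $N\ge(16r)^{-2}\ge9\beta^2$. The proof is given in the appendix.

### 3.3 Lower estimate

**Theorem 3.6** *For each $d\ge1$ there are $c>0$ and $m_d$ such that the following holds. Let $m\ge m_d$, let $U\subset\Omega$ be nonempty and open, and let $\xi>0$. Then there are a plane truss with contacts and at most $m$ bars, a load matrix $\mathsf F$, and a design $x^\circ>0$ such that*

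*(a) $w(x^\circ)\le2+\xi$, and $x^\circ$ is safe at every $\omega\in\Omega\setminus U$;*

*(b) for every $\omega\in\Omega$ some $s\in\Sigma(\omega)$ satisfies $|s_i|\le x_i^\circ$ for all $i$;*

*(c) $W\ge2+c\,\psi_d(m)$.*

*Proof* We apply Lemma 3.1 to the system (3.4). Lemma 3.4 gives

$$
W\ge\min\{\beta/9,\ 2+Nr^2/(2\beta)\}.
$$

For $d=1$ take $\beta=27$, and fix $r$ so small that (3.3) holds. The number of bars is then bounded, and $W\ge2+c$.

For $d\ge3$ take $r=Cm^{-1/d}$, with $C$ so large that there are at most $m$ bars, and take $\beta=r\sqrt N$. For large $m$ we have $r\le1/8$, $\beta\ge1$ and (3.3). Then $W\ge\beta/9\ge cm^{1/2-1/d}$.

For $d=2$ take $\beta^2=\frac15\log m$ and $r=1/(100\beta)$. For large $m$ there are at most $Cm^{4/5}\le m$ bars, and Proposition 3.5 gives $W\ge c\sqrt{\log m}$.

After adjusting $c$ and $m_d$, this proves (c) for all $\delta$ and all $\eta$ satisfying (3.5). As $\delta\to0$, the window $\Omega_\delta$ shrinks to a point. By composing the load with a rotation of $\mathbb R^{d+1}$, we may assume that this point lies in $U$. Choose $\delta$ with $\Omega_\delta\subset U$, and then $\eta$ with (3.5) and $w^\circ\le\xi$. Lemma 3.3 gives (a) and (b). ∎

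**Theorem 3.7** *Let $m\ge m_d$, $\varepsilon\ge0$ and $\mu\in[1,\infty]$, and let $\mathrm Q$ be a probability measure on $\Omega$. Suppose that $\mu<\infty$ or that $\operatorname{supp}\mathrm Q\ne\Omega$. Then some plane truss with contacts and at most $m$ bars, with a suitable load matrix, satisfies $W>0$ and*

$$
W\ge\big(1+c\,\psi_d(m)\big)\,V(\mathrm Q,\mu,\varepsilon).
$$

*The constant $c>0$ depends on $d$ only.*

*Proof* Given $\xi>0$, choose a nonempty open $U$ with $\mu\mathrm Q(U)\le\xi$. For $\mu<\infty$ one of sufficiently many disjoint caps will do. For $\mu=\infty$ take the complement of the support.

Apply Theorem 3.6. By (b), $G(x^\circ,s(x^\circ,\omega))\le2\mathscr E_{x^\circ}(\omega)\le w(x^\circ)$ on $\Omega$. By (a), $G$ vanishes outside $U$. The objective value of $x^\circ$ is therefore at most $(2+\xi)(1+\xi)$.

Multiplying $\mathsf F$ and $x^\circ$ by a common factor multiplies this value and $W$ by that factor, and we use this to make $x^\circ\ge\varepsilon\mathbf 1$. The claim follows from (c) when $\xi$ is small. ∎

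The same estimates compare elastic design with two convex problems. Let $W_{\rm pl}$ be the least weight of a design with property (b), that is, the optimal plastic weight. Let $\mathscr C=\inf\{\int2\mathscr E_x\,d\mathrm P\mid x\ge0,\ w(x)=1\}$ be the least expected compliance at unit weight.

**Corollary 3.8** *Every structure of Subsection 1.1 with at most $m$ members, $m\ge2$, satisfies*

$$
\sqrt{\mathscr C}\le W_{\rm pl}\le W\le C\psi_d(m)\sqrt{\mathscr C}.
$$

*The worst value of each of the ratios $W/W_{\rm pl}$ and $W/\sqrt{\mathscr C}$ has order $\psi_d(m)$.*

*Proof* A design with property (b) has $\Gamma(x)\le w(x)$. Rescaling it to unit weight gives the first inequality. The second is clear, and the third follows from (2.1) and Proposition 2.4. Theorem 3.6 gives the sharpness. ∎

## 4 Concluding remarks and further research

Let $\mathrm P_k\to\mathrm P$ be any weakly convergent sequence of finitely supported measures, used with any penalty parameters $\mu_k\ge1$ and lower bounds $\varepsilon_k\ge0$. By Theorems 2.5 and 3.7, for all large $k$ and all $m\ge m_d$, the supremum of $W/V-1$ over structures with at most $m$ members lies between $c\psi_d(m)$ and $C\psi_d(m)$. The convergence established by Evgrafov and Patriksson (2003a) is therefore not uniform in the structure, even at a fixed size. On the other hand, for a force of uniformly random direction in a plane, the approximating problem never underestimates the optimal weight by more than an absolute factor.

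The estimates concern optimal values. The safe design of Proposition 2.4 need not be a multiple of the computed one, and we have given no algorithm for finding it. The trusses of Section 3 depend on $\mathrm Q$, $\mu$ and $\varepsilon$. They contain mechanisms, are loaded at many nodes, and have members of very different sizes. We do not know the worst order for regular ground structures, for a single point load, or for structures with cables but no contacts.

## A The proof of Proposition 3.5

Given a design that is too light, we find a point $a\in I$ around which the material of $Y$ is distributed regularly. We then construct a load for which the multipliers of (3.4a) concentrate near $a$, and show that a member next to $a$ is overstressed.

### A.1 Auxiliary results on logarithmic potentials

Identify $\mathbb R^2$ with $\mathbb C$, and let $B(a,t)$ be the closed disc. For a finite nonnegative measure $\nu$ put

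$$
\Lambda_a(t)=\int_{|y-a|>t}(y-a)^{-2}\,\nu(dy).
$$

We use the weak type $(1,1)$ inequalities for the Hardy–Littlewood maximal function and for maximal singular integrals (Stein 1970, Chapter I, Theorem 1, and Chapter II, Theorem 4). They state that, if $\nu$ has a density and $\lambda>0$, then

$$
\operatorname{area}\Big\{a\ \Big|\ \sup_{t>0}\frac{\nu(B(a,t))}{t^2}+\sup_{t>0}|\Lambda_a(t)|>\lambda\Big\}\le\frac{C\,\nu(\mathbb C)}\lambda.\tag{A.1}
$$

The same holds for finitely supported $\nu$. To see this, spread each atom uniformly over a disc of radius $1/n$. If $a$ is not an atom, then $\nu(B(a,t))$ and $\Lambda_a(t)$ are the limits of the spread-out quantities for all but finitely many $t$, and both are right-continuous in $t$. Each supremum is thus at most the lower limit of the spread-out suprema, and Fatou's lemma applies.

**Lemma A.1** *Let $h\le1/32$, and let $\nu$ be a nonnegative measure on $Y$ of mass at most $M>0$. There is $a\in I$ with $|a|\le1/16$ such that, for all $t>0$,*

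$$
\nu(B(a,t))\le CMt^2,\qquad|\Lambda_a(t)|\le CM,\tag{A.2}
$$

$$
\int_{B(a,t)}\frac{\nu(dy)}{|y-a|}\le CMt,\qquad\int_{B(a,t)}\log^2\frac t{|y-a|}\,\nu(dy)\le CMt^2,\qquad\int_{|y-a|>t}\frac{\nu(dy)}{|y-a|^3}\le\frac{CM}t.\tag{A.3}
$$

*Proof* By (A.1), some $a'$ with $|a'|\le1/32$ satisfies (A.2). Let $a\in h\mathbb Z^2$ be nearest to $a'$. For $y\in Y$ we have $|a-a'|\le h/\sqrt2\le|y-a|$, and so $|y-a'|\le2|y-a|$. This gives the first bound in (A.2) at $a$. Summation over dyadic annuli gives (A.3).

Let $t\ge2h$. For $|y-a|>t$ the kernels $(y-a)^{-2}$ and $(y-a')^{-2}$ differ by at most $Ch|y-a|^{-3}$. The domains of integration in $\Lambda_a(t)$ and $\Lambda_{a'}(t)$ differ only within $\{t/2\le|y-a'|\le2t\}$. Hence $|\Lambda_a(t)-\Lambda_{a'}(t)|\le CM$. For $t<2h$ we have $|\Lambda_a(t)-\Lambda_a(2h)|\le2h^{-2}\nu(B(a,2h))\le CM$. ∎

**Lemma A.2** *For this point $a$ and $t>0$, let $H_t(z)=\int_{B(a,t)}L(z,y)\,\nu(dy)$ and $g_t=\nabla H_t(a)$. Then $0\le H_t(a)\le CMt$, $|g_t|\le CMt$, and*

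$$
H_t(z)\ge H_t(a)+g_t\cdot(z-a)-CM|z-a|^2\qquad\text{for all }z\notin Y.
$$

*Proof* The first two bounds follow from (A.3), since $0\le L(a,y)\le|y-a|^{-1}$ and $|\nabla_zL(a,y)|=|y-a|^{-1}$. Let $z\ne a$ and $\zeta=(z-a)/(y-a)$. Then

$$
H_t(z)-H_t(a)-g_t\cdot(z-a)=\int_{B(a,t)}\big(-\log|1-\zeta|-\operatorname{Re}\zeta\big)\,\nu(dy).
$$

Where $|y-a|\le2|z-a|$, the integrand is at least $-2|\zeta|$. By (A.3) this part contributes at least $-CM|z-a|^2$.

Elsewhere $|\zeta|<1/2$, and the integrand is at least $\frac12\operatorname{Re}\zeta^2-|\zeta|^3$. If this part is nonempty, the integral of $\zeta^2$ over it equals $(z-a)^2\big(\Lambda_a(2|z-a|)-\Lambda_a(t)\big)$. By (A.2) and (A.3), this part also contributes at least $-CM|z-a|^2$. ∎

### A.2 Multipliers

Write (3.4) as $\mathsf As\ge\ell$, and let $x>0$. The equilibrium $s$ has a multiplier vector $q\ge0$ with $\sigma=\mathsf A^Tq$ and $q^T(\mathsf As-\ell)=0$. For any admissible $\hat s$ and any $\hat q\ge0$ we have the following inequality, in the manner of Prager and Synge (1947):

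$$
\tfrac12\|\hat s-s\|_x^2+q^T(\mathsf A\hat s-\ell)\le\tfrac12\sum_ix_i\Big(\frac{\hat s_i}{x_i}-(\mathsf A^T\hat q)_i\Big)^2+\hat q^T(\mathsf A\hat s-\ell).\tag{A.4}
$$

Indeed, the left-hand side equals $\frac12\|\hat s\|_x^2-\frac12\|s\|_x^2$. The right-hand side equals $\frac12\|\hat s\|_x^2$ minus the dual value $\hat q^T\ell-\frac12\sum_ix_i(\mathsf A^T\hat q)_i^2$, and that value is at most $\frac12\|s\|_x^2$.

Denote the components of a multiplier vector for (3.4a), (3.4b) and (3.4c) by $u_z$, $n_i$ and $v$. Put $J^*=J\cup\{*\}$. Then

$$
\begin{aligned}
(\mathsf A^Tq)_0&=\sum_{z\in Z}u_z,&(\mathsf A^Tq)_j&=\beta u_j+n_j-\kappa v/N,\\
\sum_{i\in J^*}(\mathsf A^Tq)_i&=Ku_{z_*}+v,&\qquad(\mathsf A^Tq)_y&=\beta^{-1}\sum_{z\in I}u_zL(z,y)+n_y-\kappa v/N.
\end{aligned}\tag{A.5}
$$

### A.3 Construction of an overstressing load

*Proof (of Proposition 3.5)* Suppose that $x$ is safe and that $M:=w(x)\le c_0\beta$. The constant $c_0\le1/10$ is fixed in Step 2, and $\beta$ is assumed large throughout. By Lemma 3.4 and (3.3), we have $x\ge x^\circ$, $2\le x_0\le\beta/10$, and

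$$
\varphi:=\frac{\kappa^2}{N^2}\sum_{i\in J^*}\frac1{x_i}\le\frac{4\beta}{r^2}\le C\beta^3 .
$$

Let $a$ be given by Lemma A.1 for the measure $\nu$ with mass $x_y$ at each $y\in Y$. Put $\rho=e^{-10\beta x_0}$, so that $h\le\rho\le e^{-20\beta}$.

*Step 1: trial stresses.* For $R\in[\rho,1/4]$ and $y\in Y$ let

$$
\hat\sigma_y=\frac1\beta\log_+\frac R{\max\{|y-a|,\rho\}}=\frac1\beta\int_\rho^R\mathbf 1_{\{|y-a|\le t\}}\,\frac{dt}t,\qquad\hat T=\sum_{y\in Y}x_y\hat\sigma_y .
$$

By (A.2), $\hat T\le CR^2$. The number $\hat T$ is continuous in $R$ and vanishes at $R=\rho$. By the intermediate value theorem we can fix $R$ so that

$$
\beta^{-1}\log\frac1{4R}=\varphi\hat T.\tag{A.6}
$$

Then $\varphi\hat T\le1$. Otherwise (A.6) would give $R<e^{-\beta}$, and hence $\varphi\hat T\le C\beta^3e^{-2\beta}<1$. Finally, put $\hat\sigma_0=1$, and $\hat\sigma_i=\kappa\hat T/(Nx_i)$ for $i\in J^*$.

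*Step 2: the load.* Let

$$
H(z)=\frac1\beta\sum_{y\in Y}L(z,y)\,x_y\hat\sigma_y=\frac1{\beta^2}\int_\rho^RH_t(z)\,\frac{dt}t,\qquad g=\nabla H(a).
$$

By Lemma A.2, $0\le H(a)\le C/\beta$ and $|g|\le C/\beta$. Since $\beta^{-2}M\log(R/\rho)\le10c_0x_0$, the same lemma lets us fix an absolute constant $c_0$ for which

$$
H(z)\ge H(a)+g\cdot(z-a)-\tfrac14x_0|z-a|^2,\qquad z\in Z.\tag{A.7}
$$

Define the load by

$$
\omega_0=\frac{x_0+H(a)-g\cdot a}{1+|a|^2},\qquad\omega'=\omega_0a+\tfrac12g .
$$

Then $\omega_0\ge x_0/2$, $|\omega|\le2x_0$, and

$$
\ell_z(\omega)=x_0+H(a)+g\cdot(z-a)-\omega_0|z-a|^2.\tag{A.8}
$$

*Step 3: trial forces.* Put $\hat s_0=x_0$, and $\hat s_i=x_i\hat\sigma_i+\omega_0x_i^\circ$ for the thin members. Then $\hat t_j=0$, $\hat t_y=x_y\hat\sigma_y$, and (3.4c) holds with equality.

By (3.2), $b_z(\hat s)\ge H(z)$ for $z\in I$, and $b_z(\hat s)\ge0\ge H(z)$ for $z\in Z\setminus I$. Thus (A.7) and (A.8) give

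$$
\hat s_0+b_z(\hat s)-\ell_z(\omega)\ge\tfrac14x_0|z-a|^2,\qquad z\in Z.\tag{A.9}
$$

In particular, $\hat s$ is admissible. At $z=a$ the left-hand side equals $\omega_0b_a(x^\circ)\le\omega_0\beta w^\circ$.

*Step 4: trial multipliers.* Let $\hat u_a=1$, let $\hat u_z=0$ for $z\ne a$, and put

$$
\hat v=\sum_{i\in J^*}\hat\sigma_i,\qquad\hat n_j=\hat\sigma_j+\varphi\hat T,\qquad\hat n_y=\frac1\beta\log_+\frac{|y-a|}R .
$$

Then $\kappa\hat v/N=\varphi\hat T$ and $\hat n_y\hat t_y=0$. By (A.5) and (A.6), $(\mathsf A^T\hat q)_i=\hat\sigma_i$ for $i\notin Y$, and

$$
(\mathsf A^T\hat q)_y=\frac1\beta\log_+\frac R{|y-a|}=\hat\sigma_y+\frac1\beta\log_+\frac\rho{|y-a|}.
$$

Using (A.3), $x\ge x^\circ$, $\omega_0\le\beta/5$ and (3.5), we bound the right-hand side of (A.4) by

$$
C\beta^{-2}M\rho^2+\omega_0^2w^\circ+\omega_0\beta w^\circ\le C\rho^2/\beta+\beta^2w^\circ\le\rho^2 .
$$

*Step 5: the true equilibrium.* Let $s$ and $q=(u,n,v)$ be the equilibrium forces and multipliers at the load $\omega$. From (A.4), (A.9) and $x_0\ge2$ we get

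$$
\|s-\hat s\|_x^2\le2\rho^2,\qquad\sum_{z\in Z}u_z|z-a|^2\le2\rho^2 .
$$

The first inequality gives $\sum_zu_z=\sigma_0\ge1-\rho$. By the second, the points $z$ with $|z-a|\le4\rho$ carry multipliers of sum at least $1-\rho-\frac18\ge\frac12$. All these points belong to $I$.

Next, (A.5) and the Cauchy–Schwarz inequality give

$$
\frac{\kappa v}N\le\frac\kappa N\sum_{i\in J^*}\sigma_i\le\varphi\hat T+\sqrt\varphi\,\big(\|s-\hat s\|_x+\omega_0\sqrt{w^\circ}\big)\le1+3\rho\sqrt\varphi\le2 .
$$

Take $y=a+(h/2,h/2)\in Y$. If $|z-a|\le4\rho$, then $|z-y|\le5\rho$, and so $L(z,y)\ge10\beta x_0-3$. Since $L\ge0$ on $I\times Y$, (A.5) yields

$$
\sigma_y\ge\frac{10\beta x_0-3}{2\beta}-2\ge5x_0-3>2x_0\ge|\omega| .
$$

This contradicts (1.2). Hence every safe design has weight greater than $c_0\beta$. ∎
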